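\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\begin{document}

\title{Network Coding and the Speedup of\\
Polynomial-Time Multicast Frame Schedulers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We bound the speedup that a polynomial-time scheduler needs in order to
clear a finite frame of multicast packets through an $N\times N$ crossbar,
by a deadline that some uncoded schedule meets with no speedup. Assume that
NP has no randomized quasi-polynomial time algorithms. Then a scheduler that
uses fanout splitting, with or without intra-flow coding, needs speedup
$\Omega(\sqrt{\log N}/(\log\log N)^{3/2})$ in the worst case. This matches
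the known upper bound to within a factor $O(\log\log N)$. Coding across
flows lowers the speedup to $(\log N)^{o(1)}$, but under the same assumption
every coded scheduler needs $\Omega(\log\log N/\log\log\log N)$. Assuming
only $\mathrm{P}\ne\mathrm{NP}$, no deterministic polynomial-time scheduler
has constant speedup, which answers a question of Turner. Unconditionally,
the largest factor that coding can save on a frame is $(\log N)^{1/2-o(1)}$.
\end{abstract}

\section{Introduction}

Unicast traffic is easy to schedule in an input-queued crossbar. If every
port has at most $L$ packets to send or receive, then an edge coloring of a
bipartite graph delivers them all in $L$ slots, and such a coloring can be
found in polynomial time. No speedup is needed either for a schedule to
exist or for a scheduler to find it.

Both statements fail for multicast traffic. Marsan \emph{et al.}
\cite{marsan} showed that admissible traffic may have no schedule, even with
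fanout splitting. Kim, Sundararajan and M\'edard \cite{ksm} asked how much
of the resulting speedup can be replaced by network coding. They exhibited
traffic on which intra-flow coding saves a factor of almost $1.5$, and they
bounded the remaining speedup by the imperfection ratio of a conflict graph.
That bound is about the existence of a schedule. Computing the best one is a
fractional coloring problem \cite{journal}.

Here we ask the question of \cite{ksm} for a switch that has to compute its
schedule. The scheduler is given a finite frame of packets, and a deadline
that can be met with neither coding nor speedup. How much speedup does it
need if it runs in polynomial time, and how much of this can coding replace?
Our results are the following.
\begin{enumerate}
\item Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{(\log n)^{O(1)}})$, a
scheduler that does not code across flows needs speedup
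$\Omega(\sqrt{\log N}/(\log\log N)^{3/2})$ (Theorem~\ref{main}). Speedup
$O(\sqrt{\log N/\log\log N})$ suffices, so the exponent $1/2$ is exact. This
is our main result.
\item With XOR coding across flows, speedup $(\log N)^{o(1)}$ suffices
(Proposition~\ref{upper}). Under the assumption above, speedup
$\Omega(\log\log N/\log\log\log N)$ is necessary even with arbitrary
nonlinear codes (Theorem~\ref{main}).
\item For every constant $s$, meeting the deadline with speedup $s$ is
NP-hard, with or without coding (Theorem~\ref{constant}).
\item With no complexity assumption, the largest factor by which coding
shortens the optimal schedule of a frame is $(\log N)^{1/2-o(1)}$
(Corollary~\ref{gain}).
\end{enumerate}
These are worst-case statements about finite frames, in which every
configuration of the crossbar lasts for one whole packet. They do not bound
the speedup for the rate region of \cite{ksm}, where a schedule may be
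arbitrarily long.

The uncoded problem has been studied under several names. It is the routing
problem for multicast calls in a three-stage Clos network, with one middle
switch for each configuration. In that setting Kirkpatrick, Klawe and
Pippenger \cite{kkp} obtained the ratio $O(\log N)$, and Yang and Masson
\cite{ym} obtained $O(\log N/\log\log N)$. Gonzalez \cite{gonzalez} called
it multimessage multicasting. Turner \cite{turner} called it edge group
coloring, gave a randomized algorithm with the square-root ratio stated in
Theorem~\ref{turnerthm}, and asked whether a constant ratio is possible. Yeo
\cite{yeo} found a similar square-root law for cuckoo hashing. Finding an
exactly optimal schedule is NP-hard \cite{gonzalez,akk,turner}. We know of
no earlier result that excludes every constant ratio.

Our lower bounds start from a simple observation. If $k$ packets have a
common destination, they cannot all be confined to the same $k-1$
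configurations. A short schedule therefore yields a stable set of density
$k^{-O(k)}$ in a $k$-uniform hypergraph. To reach the exponent $1/2$, we
need hard instances with only $2^{O(k^2\log k)}$ edges, which is what a
complete hypergraph uses to exclude such stable sets. In the satisfiable
case, these instances must also have a coloring under which the vertices of
each edge receive almost distinct colors. We obtain both properties by
indexing an edge by a Boolean cube, and running a separate parity test for
each pair of directions. The test is the four-query test of H\aa stad
\cite{hastad}, in the Hadamard form used by Khot and Saket \cite{ks}. The
use of independent copies of a test follows Chan \cite{chan}. For coded
schedules we add the sampling argument of Katz and Trevisan \cite{kt}.

Section~\ref{def} fixes the model and lists the results that we quote.
Section~\ref{coding} proves the upper bounds. Section~\ref{frames} turns
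hypergraphs into frames, and relates schedule length to colorings and stable
sets. Section~\ref{hard} constructs the hard instances and proves the lower
bounds. Section~\ref{conclusion} describes the gaps that remain.

\section{Notation and Definitions}\label{def}

We write $[n]=\{1,\dots,n\}$, and $\log$ is to base 2. The parameters $N$,
$k$ and $n$ are always taken to be sufficiently large. The \emph{density} of
a subset is its size divided by that of the ground set.

\subsection{Frames and schedules}

A \emph{frame} $F$ for an $N\times N$ switch is a finite set of packets.
Each packet has an input, a nonempty set of destination outputs, and a
payload from a finite alphabet $\Sigma$ with $|\Sigma|\ge2$. Some ports may
be idle. A \emph{flow} consists of all packets with a given input and a
given destination set. The \emph{load} $L(F)$ is the largest number of
packets at one input or for one output.

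A \emph{schedule of length $m$} consists of $m$ \emph{phases}. In each phase
every input emits one symbol of $\Sigma$, which is a function of the
payloads at that input, and every output listens to at most one input. Any
number of outputs may listen to the same input. The connections do not
depend on the payloads. Each output must recover all of its packets, for
every choice of payloads. We distinguish three minimum lengths:
\begin{itemize}
\item $m_0(F)$, when each symbol is a payload (fanout splitting without
coding);
\item $m_1(F)$, when each symbol is a function of one flow (intra-flow
coding);
\item $m_*(F)$, when the functions are arbitrary.
\end{itemize}
The minima are also taken over $\Sigma$. Counting symbols at a port gives
$L(F)\le m_*(F)\le m_1(F)\le m_0(F)$.

A set $S$ of phases is a \emph{recovery set} of a packet $p$ if the symbols
emitted by the input of $p$ during $S$ determine the payload of $p$.
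Recovery sets are nonempty. The phases in which a destination of $p$ listens
to the input of $p$ form a recovery set of $p$, as one sees by fixing the
payloads at all other inputs. Hence \emph{packets that have a common
destination and distinct inputs have pairwise disjoint recovery sets}.

\subsection{Speedup}

Running $m$ phases within $M$ slots takes speedup $m/M$. A \emph{scheduler}
is an algorithm that returns a schedule for every frame. It has
\emph{speedup} $s(N)$ if the length of this schedule is at most
$s(N)\,m_0(F)$. A randomized scheduler must always return a valid schedule,
and must meet the length bound with probability at least $3/4$. Polynomial
time means polynomial in $N$ and in the number of packets.

Coded schedulers are also compared with the uncoded optimum $m_0(F)$. This
makes the lower bounds stronger. The upper bounds hold relative to $L(F)$.

\subsection{Hypergraphs}

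Let $H=(V,E)$ be a $k$-uniform hypergraph. A subset of $V$ is \emph{stable}
if it contains no edge. We put
\[
\delta=k^{-9k},
\]
and call $H$ \emph{saturated} if every stable set has density less than
$\delta$. Single vertices are stable, so a saturated hypergraph has
$\delta|V|>1$.

A \emph{$(\Gamma,\mu)$-coloring} of $H$ colors some of the vertices, using
at most $\Gamma$ colors, so that no edge has more than $\mu$ vertices of any
one color. It is \emph{total} if every vertex is colored.

A set $C\subseteq\{0,1\}^d$ \emph{shatters} a pair of coordinates if its
projection on that pair is all of $\{0,1\}^2$.

\begin{lemma}\label{sauer}\emph{(Sauer--Shelah \cite{sauer,shelah})}
A subset of $\{0,1\}^d$ that shatters no pair has at most $d+1$ elements.
\end{lemma}

\subsection{Algorithms and hardness}

We quote four results.

\begin{theorem}\label{turnerthm}\emph{(Turner \cite[Theorem 2]{turner})}
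For a frame of load $L$, an uncoded schedule of length
$O\bigl(L\sqrt{\log(LN)/\log\log(LN)}\bigr)$ can be found in expected
polynomial time.
\end{theorem}

\begin{theorem}\label{wzthm}\emph{(Wrochna and \v{Z}ivn\'y \cite{wz})}
For each fixed $K\ge4$, it is NP-hard to distinguish graphs with chromatic
number at most $K$ from graphs with chromatic number at least
$\binom{K}{\lfloor K/2\rfloor}$.
\end{theorem}

\begin{theorem}\label{kpthm}\emph{(Khot and Ponnuswami \cite{kp})}
A quasi-polynomial time reduction maps each 3SAT formula to a system of $n$
linear equations over $\F_2$, each in three distinct variables, with the
following properties. If the formula is satisfiable, some assignment
violates at most a fraction $2^{-\Omega(\sqrt{\log n})}$ of the equations.
Otherwise every assignment violates a fraction $\Omega(\log^{-3}n)$.
\end{theorem}

A two-prover game is a \emph{projection game} if, for each pair of
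questions, the first answer determines the only acceptable second answer.

\begin{theorem}\label{raothm}\emph{(Rao \cite{rao})}
If a projection game has value at most $1-\gamma$, then its $r$-fold
parallel repetition has value at most $2^{-\Omega(\gamma^2r)}$, where the
implied constant is absolute.
\end{theorem}

\section{Coding Across Flows for Speedup}\label{coding}

This section gives the upper bounds. We first reduce the load to
$O(\log N)$. We then clear each part with a code that does not depend on the
destinations.

\begin{lemma}\label{split}
Let $\lambda=\ln(4N)$. In deterministic polynomial time, a frame of load $L$
can be partitioned into at most $4L/g$ frames of load at most $g$, for some
integer $1\le g\le64\lambda$.
\end{lemma}
\begin{IEEEproof}
Put $L_0=L$ and $L_{j+1}=L_j/2+\sqrt{L_j\lambda}$. Split a frame of load at
most $L_j$ in two by tossing a fair coin for each packet. By Hoeffding's
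inequality, both parts have load at most $L_{j+1}$, except with probability
at most $2N\cdot2e^{-2\lambda}<1$. The method of conditional expectations
finds such a split. Repeat this on all parts, up to the first $J$ with
$L_J\le64\lambda$. For $j<J$ we have $\sqrt{\lambda/L_j}<1/8$ and
$L_{j+1}\le5L_j/8$. Therefore
\[
2^JL_J=L\prod_{j<J}\Bigl(1+2\sqrt{\lambda/L_j}\Bigr)
\le L\exp\Bigl(\tfrac14\sum_{i\ge0}(5/8)^{i/2}\Bigr)<4L .
\]
Take $g=\lfloor L_J\rfloor$.
\end{IEEEproof}

The next construction is a binary form of the Reed--Muller batch code of
Ishai \emph{et al.} \cite{ikos}. Wang \emph{et al.} \cite{wscb} proposed
codes of this kind for the memory banks of a switch.

\begin{lemma}\label{rm}
For every integer $\ell\ge2$, a frame of load at most $g$ has a schedule of
length at most $(4\ell)^{\ell+2}g^{1+2/\ell}$ in which each symbol is an XOR
of payloads. It can be found in time polynomial in this bound and in the
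size of the frame.
\end{lemma}
\begin{IEEEproof}
Let $h=\lceil g^{1/\ell}\rceil$, and let $Q$ be the power of two with
$\ell h<Q\le2\ell h$. Consider the binary code of all functions
$\F_Q^\ell\to\F_2$ whose sum over every line is zero. A monomial with all
exponents below $h$ has degree less than $Q-1$, so it sums to zero over
every line. These $h^\ell$ monomials are linearly independent functions. The
incidence matrix of lines and points has the same rank over $\F_2$ as over
$\F_Q$. Hence the code has dimension at least $h^\ell\ge g$.

Each input encodes its payloads systematically with this code, bit by bit,
and sends the codeword $Q^2$ times. This takes
$Q^{\ell+2}\le(4\ell)^{\ell+2}g^{1+2/\ell}$ phases. A payload is the XOR of
the other $Q-1$ symbols on any line through its position. So each packet has
at least $Q^2Q^{\ell-1}>g(Q-1)$ pairwise disjoint recovery sets of size
$Q-1$. An output can therefore choose disjoint recovery sets for its at most
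$g$ packets greedily.
\end{IEEEproof}

\begin{proposition}\label{upper}
For every frame $F$ in an $N\times N$ switch:
\begin{enumerate}
\item an uncoded schedule of length $O(L(F)\sqrt{\log N/\log\log N})$ can be
found in expected polynomial time;
\item a schedule with XOR coding across flows, of length
\[
L(F)\cdot2^{O(\sqrt{\log\log N\,\log\log\log N})}=L(F)(\log N)^{o(1)},
\]
can be found in deterministic polynomial time.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
Apply Lemma~\ref{split} and clear the parts one after another. For the first
claim use Theorem~\ref{turnerthm}. For the second use Lemma~\ref{rm} with
$\ell=1+\lceil\sqrt{\log\log N/\log\log\log N}\,\rceil$.
\end{IEEEproof}

\section{Colorings and Stable Sets Bound Schedule Length}\label{frames}

We now associate two frames with a hypergraph. A good coloring gives them
short uncoded schedules, while saturation forces long schedules.

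\subsection{Frames for a hypergraph}

Let $H=(V,E)$ be $k$-uniform. Let $B$ and $T$ be positive integers, and let
$\phi_1,\dots,\phi_B$ be permutations of $V$. There is one input for each
$v\in V$. It holds the $BT$ packets $(v,b,x)$, where $b\in[B]$ is called the
\emph{block} and $x\in\Z_T$. For $e\in E$, put
\[
R(e,b,x)=\{(v,b,x):\phi_b(v)\in e\}.
\]
This is a set of $k$ packets at distinct inputs.

In the frame $F$, every packet has a private output, and every set
$R(e,b,x)$ has an output that wants exactly this set. The frame $F^+$ has
further outputs. For each set of blocks, and each choice of one pair
$(e_b,x_b)$ for every block $b$ in it, there is an output that wants
$\bigcup_bR(e_b,b,x_b)$. Thus $F$ fits in a switch with
$N=BT(|V|+|E|)$, and $F^+$ fits in one with $N=BT|V|+(1+T|E|)^B$. A schedule
for $F^+$ is also a schedule for $F$.

Because of the private outputs, every flow is a single packet. This is why
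intra-flow coding will not help.

\subsection{Short schedules from colorings}

The following lemma is a standard expansion estimate, of the kind used in
\cite{kkp,turner,yeo}. We will apply it to colors, which are far fewer than
packets.

\begin{lemma}\label{hash}
Let $\Gamma,\mu,\kappa,c,T$ be positive integers with
\begin{equation}\label{hashcond}
cT\ge3\kappa,\qquad c\ge8\mu,\qquad (cT/\kappa)^{c/4}\ge\Gamma .
\end{equation}
Let a set of at most $\Gamma$ items be partitioned into classes of size at
most $T$. There are maps $h_1,\dots,h_c$ from the items to $\Z_T$, each
injective on every class, with the following property. If item $a$ occupies
the cells $(i,h_i(a))$, $i\in[c]$, then any $j$ items together occupy at
least $\min(\mu j,\kappa)$ cells.
\end{lemma}
\begin{IEEEproof}
For each $i$ and each class, choose an independent uniform injection. Fix
$j\ge1$, and put $v=\min(\mu j,\kappa)$ and $z=v/(cT)\le1/3$. Consider a set
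of $v$ cells, of which $v_i$ have first coordinate $i$. It contains all the
cells of $j$ given items with probability at most
$\prod_i(v_i/T)^j\le z^{cj}$, by the AM--GM inequality. The number of such
sets is at most $(e/z)^v\le z^{-2\mu j}\le z^{-cj/4}$. The number of choices
of items is at most $\Gamma^j\le z^{-cj/4}$. So the property fails with
probability at most $\sum_{j\ge1}3^{-cj/2}<1$.
\end{IEEEproof}

\begin{lemma}\label{short}
Suppose that $H$ has a $(\Gamma,\mu)$-coloring $\chi$, and that $c$ and $T$
satisfy (\ref{hashcond}) with $\kappa=k$.
\begin{enumerate}
\item If $\chi$ is total, then $m_0(F^+)\le BcT$.
\item Let $B=k^6$, $T\le k^2$ and $|V|\le2^{k^2}$. Suppose that for each $v$
there are at most $k^3$ blocks $b$ with $\phi_b(v)$ uncolored. Then
$m_0(F^+)\le BcT+8Bk$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Give the packet $(v,b,x)$ the color of $\phi_b(v)$, if there is one. Apply
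Lemma~\ref{hash} to the colors, with classes of size one. Index $BcT$ phases
by $[B]\times[c]\times\Z_T$. A packet $(v,b,x)$ of color $a$ is sent in the
phases
\[
(b,\ i,\ h_i(a)+x),\qquad i\in[c].
\]
Two packets at the same input and in the same block have the same color and
different values of $x$. So no input has to send two packets at once.

Within one block, an output wants at most $k$ packets. They have a common
value of $x$, and at most $\mu$ of them have any one color. Any $j$ colored
packets among them thus have at least $j/\mu$ colors, and are sent in at
least $\min(j,k)=j$ phases. By Hall's theorem the output can receive them in
distinct phases. Different blocks use different phases, so all colored
packets are delivered. This proves the first claim.

For the second claim, apply Lemma~\ref{hash} again. The items are now the
uncolored packets, and the classes are the inputs. There are at most
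$2^{k^2}k^8\le8^{2k^2}$ items, and at most $k^3T\le k^5$ in a class. Hence
(\ref{hashcond}) holds with the parameters $\mu'=1$, $\kappa'=k^7$,
$c'=8k^2$ and $T'=k^5$. Add one phase for each of the $c'T'=8Bk$ cells, and
send each uncolored packet in its cells. Injectivity prevents conflicts at
the inputs. An output wants at most $Bk=\kappa'$ packets, so Hall's theorem
applies again.
\end{IEEEproof}

\subsection{Long schedules from saturation}

\begin{lemma}\label{long}
If $H$ is saturated and $BT\le k^8$, then $m_1(F)\ge kBT$.
\end{lemma}
\begin{IEEEproof}
Suppose that a schedule with intra-flow coding has length $m<kBT\le k^9$.
Each emitted symbol depends on at most one packet. So each input $v$ has a
packet $(v,b,x)$ for which the set $S$ of phases that depend on it has size
less than $k$. Label $v$ by $(b,x,S)$. There are at most
$BT(m+1)^{k-1}\le k^{9k}$ labels, so some label $(b,x,S)$ is shared by a set
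$U$ of inputs of density at least $\delta$. Then $\phi_b(U)$ contains an
edge $e$. The $k$ packets of $R(e,b,x)$ have pairwise disjoint recovery
sets, and each of these meets $S$. This contradicts $|S|<k$.
\end{IEEEproof}

For general codes, put
\[
s_k=\Bigl\lfloor\frac{\log k}{20\log\log k}\Bigr\rfloor .
\]
Given a schedule, a \emph{blocker} of a packet is a set of at most $k/2$
phases that meets each of its recovery sets of size at most $4s_k$. The next
proof is the sampling argument of \cite{kt}.

\begin{lemma}\label{blocker}
Let $T\ge k/(8\log^2k)$. In any schedule of length $m=s_kBk$ for $F$ or
$F^+$, at least three quarters of the packets at each input have a blocker.
\end{lemma}
\begin{IEEEproof}
Put $\rho=\log^{-4}k$ and $g=\lceil\rho^{-4s_k}\rceil\le k^{4/5}+1$. Then
$4s_kg\le k/2$. A packet with no blocker has $g$ pairwise disjoint recovery
sets of size at most $4s_k$, since otherwise the union of a maximal disjoint
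family of such sets would be a blocker.

Form a set $Z$ by taking each phase independently with probability $\rho$.
It is a recovery set of such a packet with probability at least
$1-(1-1/g)^g>1/2$. On the other hand, $|Z|$ symbols can determine at most
$|Z|$ payloads. So the number of packets with no blocker at one input is at
most $2\,\E|Z|=2\rho s_kBk\le BT/4$.
\end{IEEEproof}

\begin{lemma}\label{longcoded}
If $H$ is saturated, $B\le k^6$ and $T\ge k/(8\log^2k)$, then
$m_*(F^+)>s_kBk$.
\end{lemma}
\begin{IEEEproof}
Otherwise there is a schedule of length exactly $m=s_kBk\le k^8$. Call a
block \emph{good} if at least half of its packets have blockers. By
Lemma~\ref{blocker}, at least $B/2$ blocks are good. For a good block $b$,
choose $x_b$ so that $(v,b,x_b)$ has a blocker for at least half of the
inputs $v$. There are at most $(m+1)^{k/2}\le k^{5k}$ possible blockers. So
one set $D_b$ is a blocker of $(v,b,x_b)$ for all $v$ in a set $U_b$ with
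\[
|U_b|\ge\tfrac12k^{-5k}|V|=\tfrac12k^{4k}\,\delta|V|\ge\delta|V|+Bk .
\]

Treat the good blocks in turn. Remove from $U_b$ the at most $Bk$ inputs
used for earlier blocks. What remains has density at least $\delta$, so its
image under $\phi_b$ contains an edge $e_b$. Use the $k$ inputs of
$R(e_b,b,x_b)$ for this block.

Some output of $F^+$ wants all the chosen packets, and they lie at distinct
inputs. They therefore have pairwise disjoint recovery sets. In a good block
$b$, at most $k/2$ of these sets meet $D_b$, and each of the others has more
than $4s_k$ phases. The total exceeds $(B/2)(k/2)4s_k=m$, a contradiction.
\end{IEEEproof}

A complete hypergraph already determines how much speedup coding can replace
on a frame. Uncoded frames that need about $L^2$ phases appear in
\cite{kkp,gonzalez}. What matters here is the number of ports, which we
count in the same way as Yeo \cite{yeo} does for cuckoo hashing.

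\begin{corollary}\label{gain}
Over all frames in an $N\times N$ switch, the largest values of $m_0/L$ and
of $m_1/L$ are $\Theta(\sqrt{\log N/\log\log N})$. The largest values of
$m_0/m_*$ and of $m_1/m_*$ are $(\log N)^{1/2-o(1)}$.
\end{corollary}
\begin{IEEEproof}
The complete $k$-uniform hypergraph on $k^{9k+1}$ vertices is saturated.
With $B=1$ and $T=k$, its frame $F$ has load $k$ and uses $2^{O(k^2\log k)}$
ports. Lemma~\ref{long} gives $m_1(F)\ge k^2$. Take the largest $k$ for
which $F$ fits in the switch, so that $k=\Omega(\sqrt{\log N/\log\log N})$.
All the claims now follow from Proposition~\ref{upper} and
$L\le m_*\le m_1\le m_0$.
\end{IEEEproof}

\section{Bounds on Speedup for Polynomial-Time Schedulers}\label{hard}

The frames of Corollary~\ref{gain} have no short uncoded schedule. We now
show that nearly the same speedup is needed on frames that do have one.
Section~\ref{noconstant} gives a short argument that excludes constant
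speedup. Sections~\ref{cubes} and~\ref{construction} build the more
economical hypergraph behind the main result, which is proved in
Section~\ref{final}.

\subsection{No constant speedup}\label{noconstant}

\begin{theorem}\label{constant}
For every constant $s$, given a frame $F$ and an integer $M$, it is NP-hard
to distinguish $m_0(F)\le M$ from $m_*(F)>sM$. In particular, unless
$\mathrm{P}=\mathrm{NP}$, none of $m_0$, $m_1$, $m_*$ has a deterministic
polynomial-time approximation with constant ratio.
\end{theorem}
\begin{IEEEproof}
Fix $k=2^d$ large enough that $s_k\ge4s$. Let $G$ be an instance of
Theorem~\ref{wzthm} with $K=k^2$. Put $H_1=G$. Let $H_{j+1}$ have the vertex
set $V(G)\times V(H_j)$ and the edges
\[
(\{u\}\times e)\cup(\{v\}\times e'),\qquad uv\in E(G),\quad e,e'\in E(H_j).
\]
Then $H=H_d$ is $k$-uniform and has polynomial size. Form $F$ with $B=1$,
with $\phi_1$ the identity, and with $T=\lceil3k/c\rceil$, where $c=8d^2$.
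Put $M=4k\ge cT$.

If $G$ is $K$-colorable, then coloring each coordinate gives a total
$(2^{2d^2},1)$-coloring of $H$. Condition (\ref{hashcond}) holds, so
$m_0(F)\le M$ by Lemma~\ref{short}.

In the other case, the chromatic number of $G$ exceeds $J=k^{k+1}$. We claim
that every $J$-coloring of $H_j$ has a monochromatic edge. For $j=1$ this is
clear. Given a coloring of $H_{j+1}$, give $u\in V(G)$ the color of a
monochromatic edge in the copy $\{u\}\times V(H_j)$. Two adjacent vertices
of $G$ receive the same color, which proves the claim.

Suppose that $F$ has a schedule of length $m=s_kk$. By Lemma~\ref{blocker},
each input $v$ has a packet $(v,1,x)$ with a blocker $D$. Color $v$ by
$(x,D)$. This uses at most $T(m+1)^{k/2}\le J$ colors, so some edge $e$ has
a single color $(x,D)$. The packets of $R(e,1,x)$ have $k$ disjoint recovery
sets. At least $k/2$ of these miss $D$, and so have more than $4s_k$ phases
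each. This exceeds $m$. Hence $m_*(F)>s_kk\ge sM$.
\end{IEEEproof}

\subsection{Squares and cubes}\label{cubes}

Fix a system of $n$ equations from Theorem~\ref{kpthm}. Let $d$ be the least
multiple of 60 with $2^{d/60}\ge\log^{11}n$, and put
\[
k=2^{61d/60},\qquad t=\binom d2,\qquad r=\lceil2^dk\log^8n\rceil .
\]
Each of $k$, $t$ and $r$ is at most polylogarithmic in $n$.

Consider the following game. The verifier picks a tuple $w$ of $r$
independent uniform equations. It then picks a tuple $u$ consisting of one
uniform variable from each. The first prover sees $w$ and returns a
satisfying assignment for each equation separately. These answers form an
affine space $\Lambda_w$ of dimension $2r$ over $\F_2$. The second prover
sees $u$ and returns an element of $\F_2^r$. They win if the second answer
is the image of the first under the restriction map
$\pi_{w,u}:\Lambda_w\to\F_2^r$. This map is affine and onto.

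Let $\eta$ be the value of the game. If every assignment violates a fraction
$\gamma$ of the equations, then one coordinate of the game has value at most
$1-\gamma/3$. So, by Theorem~\ref{raothm},
\begin{equation}\label{eta}
\eta\le2^{-r/\log^7n}\le n^{-2^dk}
\qquad\text{if the formula is unsatisfiable.}
\end{equation}

Let $X$ be the set of pairs $(w,f)$, where $f:\Lambda_w\to\F_2$ is affine.
It has $n^r2^{2r+1}$ elements. A \emph{square} is a random array
$(v_{ij})_{i,j\in\{0,1\}}$ of elements of $X$, drawn as follows.
\begin{enumerate}
\item Draw $u$ as in the game.
\item Independently for each row $i$, draw $w_i$ from its conditional
distribution given $u$, and draw a uniform affine function $f_i$ on
$\Lambda_{w_i}$. Write $\pi_i=\pi_{w_i,u}$.
\item Independently for each column $j$, draw a uniform linear function
$z_j:\F_2^r\to\F_2$.
\item Independently of the above, draw four bits $\epsilon_{ij}$, and put
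\[
v_{ij}=(w_i,\ f_i+z_j\circ\pi_i+\epsilon_{ij}).
\]
\end{enumerate}
In a \emph{free} square the four bits are independent and uniform. In an
\emph{odd} square they are uniform subject to $\sum\epsilon_{ij}=1$ in
$\F_2$. In both cases each $v_{ij}$ is uniform on $X$. The next lemma is the
usual Fourier analysis of this test \cite{hastad,ks}, stated for four
different functions.

\begin{lemma}\label{square}
For any four functions $g_{ij}:X\to[-1,1]$, the expectations of
$\prod_{i,j}g_{ij}(v_{ij})$ for an odd square and for a free square differ
by at most $\eta$.
\end{lemma}
\begin{IEEEproof}
The odd distribution has density $1-(-1)^{\sum\epsilon_{ij}}$ with respect
to the free one. Averaging over the bits shows that the difference is, up to
sign,
\[
\E\prod_{i,j}g'_{ij}(w_i,f_i+z_j\circ\pi_i),
\qquad g'_{ij}(w,f)=\frac{g_{ij}(w,f)-g_{ij}(w,f+1)}2 .
\]
The affine functions on $\Lambda_w$ form a group of order $2^{2r+1}$.
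Exactly $2^{2r}$ of its characters change sign under $f\mapsto f+1$. They
are the maps $f\mapsto(-1)^{f(\alpha)}$ with $\alpha\in\Lambda_w$. Hence
\[
g'_{ij}(w,f)=\sum_{\alpha\in\Lambda_w}\hat g_{ij}(w,\alpha)(-1)^{f(\alpha)},
\qquad \sum_\alpha\hat g_{ij}(w,\alpha)^2\le1 .
\]
Averaging over $f_i$ forces the two factors in row $i$ to use the same point
$\alpha_i$. Averaging over $z_0$ and $z_1$ then forces
$\pi_0(\alpha_0)=\pi_1(\alpha_1)$. So the difference is at most
\begin{equation}\label{win}
\E_{u,w_0,w_1}\sum_{\pi_0(\alpha_0)=\pi_1(\alpha_1)}
P_0(w_0,\alpha_0)\,P_1(w_1,\alpha_1),
\end{equation}
where $P_i=|\hat g_{i0}\hat g_{i1}|$. By the Cauchy--Schwarz inequality,
$\sum_\alpha P_i(w,\alpha)\le1$ for every $w$.

Let the first prover, given $w_0$, answer each $\alpha_0$ with probability
at least $P_0(w_0,\alpha_0)$. Let the second prover, given $u$, draw $w_1$,
choose each $\alpha_1$ with probability at least $P_1(w_1,\alpha_1)$, and
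answer $\pi_1(\alpha_1)$. They win with probability at least (\ref{win}).
Thus (\ref{win}) is at most $\eta$.
\end{IEEEproof}

Let $Y=X^t$, with coordinates indexed by the pairs $a<a'$ in $[d]$. Draw an
independent square $v^{aa'}$ for each pair. The resulting \emph{cube} is the
family of $2^d$ points
\[
y_\omega=\bigl(v^{aa'}_{\omega_a\omega_{a'}}\bigr)_{a<a'}\in Y,
\qquad\omega\in\{0,1\}^d .
\]
The cube is \emph{odd} if all its squares are odd, and \emph{free} if all
are free. It is \emph{proper} if its points are distinct.

\begin{lemma}\label{cubeyes}
If the formula is satisfiable, there is a partial coloring of $Y$ with $2^t$
colors that has the following properties. The uncolored points have density
at most $k^{-7}/2$. In every odd cube and for every color, the set of
$\omega$ such that $y_\omega$ has this color shatters no pair.
\end{lemma}
\begin{IEEEproof}
Let $\sigma$ be the assignment given by Theorem~\ref{kpthm}. If $\sigma$
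satisfies every equation of $w$, give $(w,f)\in X$ the bit $f(\sigma|_w)$.
Color a point of $Y$ by its $t$ bits, if all of them are defined. The
uncolored points have density at most
$tr\,2^{-\Omega(\sqrt{\log n})}\le k^{-7}/2$.

Suppose that all four entries of an odd square have bits. The bit of
$v_{ij}$ is $f_i(\sigma|_{w_i})+z_j(\sigma|_u)+\epsilon_{ij}$. The four bits
sum to 1, so they are not all equal. If the indices of one color shattered
the pair $a<a'$, then the four entries of $v^{aa'}$ would have equal bits.
\end{IEEEproof}

\begin{lemma}\label{cubeno}
Suppose that the formula is unsatisfiable, and let $A\subseteq Y$ have
density at least $\delta/2$. Then an odd cube is proper and lies in $A$ with
probability at least $(\delta/4)^{2^d}$.
\end{lemma}
\begin{IEEEproof}
First consider a free cube. We use repeated doubling by the Cauchy--Schwarz
inequality, as in \cite{chps}. Let $p_j$ be the probability that
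$y_\omega\in A$ for all $\omega\in\{0,1\}^j\times\{0\}^{d-j}$. Then $p_0$ is
the density of $A$.

In the square $v^{aa'}$, the row variables are indexed by $\omega_a$, the
column variables by $\omega_{a'}$, and the bits by $(\omega_a,\omega_{a'})$.
Fix $j\ge1$. Condition on all the tuples $u$, and on every variable whose
index does not involve $\omega_j$. The remaining variables fall into two
families according to the value of $\omega_j$. These families are
conditionally independent and identically distributed. The event defining
$p_j$ is the intersection of two copies of the event defining $p_{j-1}$, one
for each family. Hence $p_j\ge p_{j-1}^2$, and $p_d\ge(\delta/2)^{2^d}$.

Next replace the free squares by odd squares, one at a time. When all squares
but $v^{aa'}$ are fixed, the indicator that the cube lies in $A$ has the
form $\prod_{i,j}g_{ij}(v^{aa'}_{ij})$. Here $g_{ij}$ tests the points with
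$(\omega_a,\omega_{a'})=(i,j)$. By Lemma~\ref{square}, all the replacements
together change the probability by at most $t\eta$.

Finally, two points with different indices use different entries of some
square. Entries in different rows coincide with probability at most
$2^{-2r-1}$, because $f_1$ is uniform given everything else. Two entries in
the same row coincide only if $(z_0+z_1)\circ\pi_i$ is constant. Since
$\pi_i$ is onto, this forces $z_0=z_1$, which has probability $2^{-r}$.

The required probability is therefore at least
$(\delta/2)^{2^d}-t\eta-4^d2^{-r}$. The first term is at least
$(k^{10})^{-2^dk}$. By (\ref{eta}) and the choice of $r$, the other two
total at most $(t+4^d)\,n^{-2^dk}$. As $k$ is polylogarithmic in $n$, this
is less than half of the first term.
\end{IEEEproof}

\subsection{Hypergraph for a system of equations}\label{construction}

If the edges were single cubes, the logarithm of the number of vertices
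would exceed our budget by a power of $\log n$. We avoid this by assembling
each edge from $2^{d/60}$ cubes, held together by one more cube.

We need a set $C\subseteq\{0,1\}^d$ of size $2^{d/60}$ in which any four
elements shatter some pair. Four independent uniform points shatter a given
pair with probability $4!/4^4=3/32$. They fail on all of $d/2$ disjoint
pairs with probability $(29/32)^{d/2}<2^{-d/15}$. By the union bound,
$2^{d/60}$ random points have the property with positive probability, and
they are then distinct. Such a set can be found by exhaustive search in time
$2^{O(k)}$. Note that $k=2^d|C|$.

\begin{proposition}\label{hypergraph}
A randomized algorithm, running in time $2^{O(k^2\log k)}$, maps the system
of equations to a $k$-uniform hypergraph $H=(V,E)$ with $|V|\le2^{k^2}$ and
$|E|\le2^{O(k^2\log k)}$, such that:
\begin{enumerate}
\item if the formula is satisfiable, $H$ has a $(2^{d^2},3(d+1))$-coloring
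whose uncolored vertices have density at most $k^{-7}$;
\item if it is unsatisfiable, $H$ is saturated with probability $1-o(1)$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
Let $V=Y\times Y$. Since $k/2^d\ge\log^{11}n$ and $d=O(\log\log n)$,
\[
\log|V|=2t(r\log n+2r+1)=O(d^22^dk\log^9n)\le k^2 .
\]
One \emph{trial} draws an odd cube $(y_\omega)$ and, for each $\omega\in C$,
an independent odd cube $(y^\omega_\nu)_\nu$. If all these cubes are proper,
the trial produces the edge
\[
\{(y_\omega,y^\omega_\nu):\omega\in C,\ \nu\in\{0,1\}^d\},
\]
which has $k$ vertices. Let $E$ be the set of edges produced by
$2|V|(4/\delta)^{2k}=2^{O(k^2\log k)}$ independent trials.

Suppose that the formula is satisfiable. Color a vertex by the pair of
colors from Lemma~\ref{cubeyes}, when both are defined. There are
$2^{2t}\le2^{d^2}$ colors, and the uncolored vertices have density at most
$k^{-7}$. Consider the vertices of one color in an edge. By the choice of
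$C$, they involve at most three values of $\omega$. By Lemma~\ref{sauer},
each of these occurs with at most $d+1$ values of $\nu$.

Suppose that the formula is unsatisfiable, and let $A\subseteq V$ have
density at least $\delta$. Put $A_y=\{y':(y,y')\in A\}$. Let $A'$ be the set
of $y$ for which $A_y$ has density at least $\delta/2$. Then $A'$ has
density at least $\delta/2$. Apply Lemma~\ref{cubeno} to $A'$ for the first
cube, and then to $A_{y_\omega}$ for each of the other cubes. A trial
produces an edge inside $A$ with probability at least
\[
(\delta/4)^{2^d(1+|C|)}\ge(\delta/4)^{2k}.
\]
So $A$ is stable with probability at most $e^{-2|V|}$. A union bound over
the at most $2^{|V|}$ sets $A$ completes the proof.
\end{IEEEproof}

\subsection{Speedup of $(\log N)^{1/2-o(1)}$}\label{final}

We now combine Proposition~\ref{hypergraph} with the lemmas of
Section~\ref{frames}.

\begin{theorem}\label{main}
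Assume $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(2^{(\log n)^{O(1)}})$. There
is a constant $c_0>0$ such that neither of the following problems has a
randomized polynomial-time algorithm. In both, the input is a frame $F$ for
an $N\times N$ switch and an integer $M$.
\begin{enumerate}
\item Distinguish $m_0(F)\le M$ from
$\displaystyle m_1(F)>c_0\frac{\sqrt{\log N}}{(\log\log N)^{3/2}}\,M$.
\item Distinguish $m_0(F)\le M$ from
$\displaystyle m_*(F)>c_0\frac{\log\log N}{\log\log\log N}\,M$.
\end{enumerate}
Consequently, no polynomial-time scheduler limited to fanout splitting and
intra-flow coding has speedup $c_0\sqrt{\log N}/(\log\log N)^{3/2}$ for all
large $N$. No polynomial-time scheduler with arbitrary coding has speedup
$c_0\log\log N/\log\log\log N$ for all large $N$.
\end{theorem}
\begin{IEEEproof}
Given a 3SAT formula, apply Theorem~\ref{kpthm} and then
Proposition~\ref{hypergraph}. Put $B=k^6$, and let $\phi_1,\dots,\phi_B$ be
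independent uniform permutations of $V$.

If the formula is satisfiable, fix the coloring of
Proposition~\ref{hypergraph}. It has $\Gamma=2^{d^2}$ and $\mu=3(d+1)$. For
a given $v$, the probability that $\phi_b(v)$ is uncolored for at least
$k^3$ blocks is at most $(Bk^{-7})^{k^3}=k^{-k^3}$. Since $|V|\le2^{k^2}$,
the hypothesis on uncolored vertices in Lemma~\ref{short} holds with
probability $1-o(1)$. If the formula is unsatisfiable, $H$ is saturated with
probability $1-o(1)$. We assume below that the relevant event occurs.

For the first problem, take the frame $F$ with
\[
c=24(d+1),\qquad T=k^2,\qquad M=(c+1)BT .
\]
Condition (\ref{hashcond}) holds with $\kappa=k$, because
$(cT/k)^{c/4}\ge k^d\ge2^{d^2}$. In the satisfiable case, Lemma~\ref{short}
gives $m_0(F)\le BcT+8Bk\le M$. In the unsatisfiable case, Lemma~\ref{long}
gives
\[
m_1(F)\ge kBT=\frac{k}{c+1}\,M=\Omega\Bigl(\frac k{\log k}\Bigr)M .
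\]
The frame uses $2^{O(k^2\log k)}$ ports. After adding idle ports we have
$\log N=\Theta(k^2\log k)$, and so
$k/\log k=\Theta(\sqrt{\log N}/(\log\log N)^{3/2})$.

For the second problem, take the frame $F^+$ with
\[
c=8d^2,\qquad T=\lceil3k/c\rceil,\qquad M=12Bk .
\]
Here $3k\le cT\le4k$, $c\ge8\mu$ and $3^{c/4}\ge2^{d^2}$, so
(\ref{hashcond}) holds again. In the satisfiable case, Lemma~\ref{short}
gives $m_0(F^+)\le M$. Since $d\le\log k$, we have $T\ge k/(8\log^2k)$. So
in the unsatisfiable case, Lemma~\ref{longcoded} gives $m_*(F^+)>s_kM/12$.
The frame uses $2^{O(k^8\log k)}$ ports, and we may take $N=2^{k^9}$. Then
$s_k=\Theta(\log\log N/\log\log\log N)$.

Both reductions take time $2^{k^{O(1)}}$, which is quasi-polynomial in the
size of the formula. A randomized polynomial-time algorithm for either
problem would thus decide 3SAT in randomized quasi-polynomial time. Finally,
a scheduler with one of the stated speedups $s(N)$ would solve the
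corresponding problem: run it, and accept if its schedule has length at most
$s(N)M$.
\end{IEEEproof}

\section{Conclusion}\label{conclusion}

Assume that NP has no randomized quasi-polynomial time algorithms. Then the
best speedup of a polynomial-time multicast frame scheduler is
$(\log N)^{1/2-o(1)}$ without coding across flows. With such coding it is
$(\log N)^{o(1)}$, but still unbounded. In the uncoded case, knowing that a
frame can be cleared with no speedup saves the scheduler at most a factor
$O(\log\log N)$ over the worst frame of the same load. The uncoded bounds
also apply to the number of middle switches used in routing multicast calls
through a three-stage Clos network with $N$ switches in each outer stage.

Two gaps remain. Without coding across flows, the bounds differ by a factor
$O(\log\log N)$. It arises because the short schedule of Lemma~\ref{short}
sends each colored packet $\Theta(d)$ times. We conjecture that the upper
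bound $O(\sqrt{\log N/\log\log N})$ is the true order. With arbitrary coding
the gap is wider, from $\log\log N/\log\log\log N$ to
$2^{O(\sqrt{\log\log N\log\log\log N})}$. Its two ends come from the
Katz--Trevisan bound and from Reed--Muller codes, so better bounds on
locally decodable codes are the natural way to narrow it.

\end{document}
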